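# The Decision Problem for Single-Output Recursion-Free Synthesis over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a specification in first-order real arithmetic is satisfied by some recursion-free program, built from rational constants, arithmetic operations, comparisons and if-then-else, with no bound on size or degree. For specifications with one output and any number of inputs we prove three results. If the computable operations are $+$, $-$ and $\times$, the problem is decidable when all inputs are bounded. It is undecidable when a single input may be unbounded. If division is also computable, it is decidable for arbitrary inputs. The last result extends to several outputs when the specification is a finite disjunction of formulas that are convex in the outputs. Our procedures return either a program or a finite certificate that none exists; we give no bound on their running time. As a consequence, it is decidable whether a sentence with prefix $\forall^*\exists$ holds in all ordered fields.

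## 1 Introduction

Deductive synthesis turns a proof of $\forall\bar x.\exists y.F[\bar x,y]$ into code that computes $y$ from $\bar x$. Hozzová, Kovács, Norman and Voronkov [14] showed how a saturation-based prover can do this for recursion-free programs, that is, if-then-else terms over a declared set of *computable* symbols. Hajdu et al. [11] refined the calculus so that it finds a program whenever there is one. Neither method has to terminate when there is none. A user whose run does not finish cannot tell whether to wait or to change the specification.

We ask when the existence of a program can be *decided* in nonlinear real arithmetic. Tarski's algorithm decides whether a specification is valid and whether a given program is correct. This does not answer our question, because a valid specification may have no program and there are infinitely many programs to check.

For specifications with one output, the answer depends on the computable symbols:

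| Computable operations | All inputs bounded | Unbounded inputs allowed |
|---|---|---|
| $+,-,\times$ | decidable (Theorem 6) | undecidable (Theorem 8) |
| $+,-,\times,\div$ | decidable (Theorem 12) | decidable (Theorem 12) |

**The approach in brief.** By compactness, a specification has no program exactly when some input, taken from an arbitrary ordered field, has no admissible output that can be built from it. Such an input need not have a finite description. We show that, in the decidable cases, it can be replaced by an input in a *test field*, which is described by a real number field and finitely many nested infinitesimals. We then show that the absence of an output can be certified in a test field. Searching for programs and certificates in parallel gives a decision procedure.

**Contributions.** Proofs of the following results are in Appendix A.

- We decide the existence of division-free programs for single-output specifications with bounded inputs (Section 5).
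- We prove that one unbounded input makes this problem undecidable, even for specifications satisfied by the program $x_1\div x_2$ (Section 6).
- We decide the existence of programs with division for all single-output specifications, and for multi-output specifications that are finite disjunctions of convex ones (Section 7). Without a restriction on the outputs the problem is undecidable, by a theorem of Denef.

## 2 Preliminaries

We use the language of ordered rings with rational coefficients. The real closure of an ordered field $K$ is $R_K$. By quantifier elimination for real closed fields, we take all formulas to be quantifier-free unless stated otherwise. A *formula over $K$* may have coefficients in $K$. Finitely generated fields and rings are always finitely generated over $\mathbb Q$.

### 2.1 Computable Symbols and Programs

A *program* is a term built from the inputs $\bar x=(x_1,\dots,x_n)$, rational constants, $+,-,\times,\div$ and if-then-else. Conditions are Boolean combinations of comparisons, and $x\div0=0$. A program is *division-free* if $\div$ does not occur in it. For several outputs, a program is a tuple of such terms.

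A *specification* is a formula $F[\bar x,\bar y]$. A program $P$ is a *program for $F$* if $\forall\bar x.F[\bar x,P[\bar x]]$ holds in $\mathbb R$. Uncomputable real constants $\bar u$ in the sense of [14] are covered by eliminating the quantifiers from $\forall\bar u.F$.

A specification has *bounded inputs* if it has the form $\bar x\in[-1,1]^n\to G[\bar x,\bar y]$. Every bounded semialgebraic input domain reduces to this form by scaling.

The following is an instance of Herbrand's theorem.

**Lemma 1. [Programs and Ordered Fields]** *A specification $F$ has a program iff, for every ordered field $K$ and every $\bar a\in K^n$, the formula $F[\bar a,\bar y]$ has a solution in the field $\mathbb Q(\bar a)$. The same holds for division-free programs and the ring $\mathbb Q[\bar a]$.*

### 2.2 Valuations

A valuation $w$ on $K$ has a valuation ring $O_w$, a value group $wK$ and a residue field $Kw$. It *dominates* a local ring $O\subseteq O_w$ if it is positive on the maximal ideal of $O$. If $K$ is ordered, $w$ is *convex* when $O_w$ is convex, and then $Kw$ is ordered. We use these standard facts [7, 21].

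- **(V1)** A finitely generated non-archimedean ordered field has a coarsest nontrivial convex valuation. Its value group is archimedean, so it is a cyclic or a dense subgroup of $\mathbb R$.
- **(V2)** A nontrivial convex valuation induces the order topology. The henselization of $K$ is an ordered subfield of $R_K$ with the same value group and residue field. If $wK$ is archimedean, $K$ is dense in it.
- **(V3)** In a nontrivially valued henselian field of residue characteristic zero, the implicit function theorem holds for polynomial maps. Every trivially valued subfield is contained in a subfield that maps isomorphically onto the residue field.

We also use local uniformization and the existential Ax–Kochen–Ershov theorem.

**(U)** [12] *Let $K$ be finitely generated, $w$ a nontrivial valuation on $K$ that is trivial on $\mathbb Q$, and $E\subseteq K$ finite. Then $w$ dominates a regular local ring $O$ with fraction field $K$, which is a localization of a finitely generated ring. It has regular parameters $z_1,\dots,z_e$ such that every nonzero $b\in E$ is $uz^\alpha$, with $u$ a unit of $O$ and $\alpha\in\mathbb N^e\cup-\mathbb N^e$.*

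To obtain $O$, take a smooth projective model on which these $b$ are morphisms to $\mathbb P^1$ and their divisors together have simple normal crossings, and localize at the centre of $w$. Elements of $E\cap O_w$ lie in $O$. The residue field of $O$ is a finitely generated subfield of $Kw$, of smaller transcendence degree than $K$. If $K$ is ordered, we choose all $z_i>0$.

**(AKE)** [16, 17] *Let $M\subseteq M'$ be valued fields with the same residue field, of characteristic zero. If $M$ is henselian and the ordered group $wM$ is existentially closed in $wM'$, then the field $M$ is existentially closed in $M'$.*

## 3 Illustrative Examples

**Example 1.** Consider
$$0<x_1<x_2\le1\ \to\ |y-x_1/x_2|\le x_2 .$$
Let $t$ be a positive infinitesimal, and take the input $\bar a=(t,\sqrt2\,t)$ in $\mathbb Q(\sqrt2)(t)$. Every element of $\mathbb Q[\bar a]$ is infinitely close to a rational number, while an admissible output is infinitely close to $1/\sqrt2$. By Lemma 1 there is no division-free program. If the tolerance $x_2$ is replaced by $1/10$, ten comparisons suffice.

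**Example 2.** The specification $x>0\to x\le y^2\le4x$ asks for a square root up to a factor of two. It has no program, even with division. For the input $t\in\mathbb Q(t)$, an output would have to vanish to order $1/2$ at $t=0$.

**Example 3.** Now allow a choice of radicand:
$$x_1>0\land x_2>0\ \to\bigvee_{b\in\{x_1,\,x_2,\,x_1x_2\}} b\le y^2\le4b .$$
In $k(t)$, with $k$ a real number field, one of the three radicands has even order $2j$. A rational multiple of $t^j$ is then an output. Still there is no program. In $\mathbb Q(t_1,t_2)$, with $t_2$ infinitesimal over $\mathbb Q(t_1)$, none of the values of $t_1,t_2,t_1t_2$ in $\mathbb Z^2$ is divisible by two.

Our certificates therefore use both algebraic numbers and nested infinitesimals.

## 4 Test Fields

**Definition 1 (Test field).** A *test field of height $0$* is an ordered number field. A *test field of height $h+1$* is the fraction field of a finitely generated domain $B$ with a prime element $t$, where $k=\operatorname{Frac}(B/tB)$ is a test field of height $h$. An element $t^ju$, with $u$ a unit of $B_{(t)}$, is positive iff the residue of $u$ is positive in $k$. We call the $t$-adic valuation the *top valuation*. A *test ordering* of a field is an ordering that makes it a test field.

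A *presentation* of a test field gives the number field by a minimal polynomial and an isolating interval. For each further level it gives generators and relations for $B$, the element $t$, and an isomorphism of $\operatorname{Frac}(B/tB)$ with the previous level, together with its inverse.

Primality and ideal membership are decidable [10], so presentations can be enumerated. Repeated division by $t$ computes values and residues, so the ordering is computable. Univariate polynomials over a presented test field can be factored effectively [9].

**Lemma 2. [Lifting Test Orderings]**

*(a) Let $O$ be a regular local ring that is a localization of a finitely generated ring, with regular parameters $z_1,\dots,z_e$ and residue field $k$. Every test ordering of $k$ lifts to a test ordering of $\operatorname{Frac}O$ in which all $z_i>0$. This ordering has a convex valuation $v$ that dominates $O$ and has ordered residue field $k$. The values $v(z_i)$ are a basis of the value group, and if $e\geq1$ then $v(z_1)$ is its least positive element.*

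*(b) Let $K$ be a finitely generated archimedean ordered field and $E\subseteq K$ finite. Then $K$ has a test ordering that preserves the signs of the elements of $E$.*

Both decision procedures have the following form. A *certificate* consists of a presented test field, an input in it, and evidence that the condition of Lemma 1 fails for this input. Sections 5 and 7 specify the evidence.

> **Algorithm 1. Synthesis with Certificates of Unrealizability**
>
> For $i=1,2,\dots$:
> 1. If the $i$-th program over the computable symbols is a program for $F$, return it.
> 2. Run the checks of the first $i$ candidate certificates for $i$ steps. If one succeeds, return "no program".

Step 1 uses Tarski's algorithm. It can be replaced by complete saturation with answer literals, from the axioms of ordered fields or of ordered domains containing $\mathbb Q$. A disjunctive answer gives a program whose branch conditions are instances of $F$.

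## 5 Division-Free Synthesis with Bounded Inputs

An element of an ordered field is *finite* if its absolute value is below some integer. A *bounded ring* is a subring $A=\mathbb Q[\bar a]$ with all $|a_i|\le1$. All its elements are finite. If $N\subseteq K$ is a finitely generated $A$-module, its finite elements form a submodule $\operatorname{fin}(N)$. This submodule is finitely generated, since $A$ is Noetherian.

With one output, the admissible outputs form a finite union of points and open intervals. Whether a point lies in $A$ does not depend on the ordering. For an open interval $I=(f,g)$ with $f<g$ in $K$, put $d=g-f$ and
$$A_I=\{y\in A: y/d\text{ is finite}\},\qquad Y_I=\{y\in A:(y-f)/d\text{ is finite}\}.$$
With $N_I=d^{-1}(A+Af)$ we have
$$A_I=A\cap d\operatorname{fin}(N_I),\qquad Y_I=A\cap\big(f+d\operatorname{fin}(N_I)\big).\tag{1}$$
If an endpoint of $I$ is $\pm\infty$, put $A_I=Y_I=A$.

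**Lemma 3. [Intervals Missing a Bounded Ring]** *If $Y_I=\emptyset$, then $I\cap A=\emptyset$. Otherwise let $y_0\in Y_I$, let $\rho$ be the distance from $y_0$ to $I$, and let $m_1,\dots,m_s$ be nonzero generators of the ideal $A_I$. Then $I\cap A=\emptyset$ iff $y_0\notin I$ and no $\rho/m_j$ is finite.*

It is thus enough to preserve and to compute finite parts of modules.

**Lemma 4. [Preserving Finite Parts]** *Let $K$ be a finitely generated ordered field, $A\subseteq K$ a bounded ring, $N_1,\dots,N_s\subseteq K$ finitely generated $A$-modules, and $E\subseteq K$ finite. Then $K$ has a test ordering that keeps the generators of $A$ in $[-1,1]$, preserves signs on $E$, and leaves every $\operatorname{fin}(N_j)$ unchanged.*

**Lemma 5. [Computing Finite Parts]** *Given a presented test field $K$, a bounded ring $A\subseteq K$ and generators of an $A$-module $N\subseteq K$, one can compute generators of $\operatorname{fin}(N)$. Intersections of finitely generated $A$-submodules of $K$, and membership in them with witnesses, are also computable.*

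**Theorem 6. [Division-Free Synthesis with Bounded Inputs]** *There is an algorithm that, given a single-output specification with bounded inputs, returns a division-free program for it or reports that none exists.*

## 6 Division-Free Synthesis with an Unbounded Input

With unbounded inputs, large terms can cancel. We use such cancellations to encode a Diophantine equation.

Let $H\in\mathbb Z[X_1,\dots,X_l]$ have degree at most $d\ge1$ in each variable. Put $\delta=(d,\dots,d)$ and $D=ld$. Write $H(a)=\sum_{\beta\le\delta}c_\beta\prod_i\binom{a_i}{\beta_i}$. In the polynomial ring $\mathbb Q[\bar u,\bar\xi,s,r]$, define
$$\mu=\sum_{\beta\le\delta}c_\beta\,\xi^{\delta-\beta},\qquad \eta_i=u_i(1+\xi_i).$$
By the binomial theorem, for every $a\in\mathbb N^l$,
$$\text{the coefficient of }\xi^\delta\text{ in }\mu\,\eta^a\text{ is }H(a)\,u^a.\tag{2}$$

Let $A_H$ be the $\mathbb Q$-algebra generated by the following polynomials, where $1\le i\le l$ and $\beta,\gamma\le\delta$:
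$$\eta_i-1,\quad \xi_i^{d+1},\quad (u_i\xi_i)^{d+1},\qquad s\mu+r,\quad r(\eta_i-1),\quad s\,\xi_i^{d+1}u^\beta\xi^\gamma .\tag{3}$$
Give $u_i$ and $s$ weight $0$, give $\xi_i$ weight $1$, and give $r$ weight $D$.

**Lemma 7. [Cancellation]** *The polynomial $H$ has a zero in $\mathbb N^l$ iff there is $h\in A_H$ such that every monomial of $h-r$ has weight less than $D$.*

List the polynomials (3) as $f_1,\dots,f_n$, with $f_1=r(\eta_1-1)$ and $f_2=\eta_1-1$. Introduce uncomputable constants ranging over
$$\tau\ge2,\qquad s,u_1,\dots,u_l,\omega_0,\dots,\omega_l\in[1,2],\tag{4}$$
and substitute $\xi_i=\omega_i\tau^2$ and $r=\tau^{2D}$. Compute an integer $\kappa$ such that all $|f_j|\le\tau^\kappa$ under (4). The specification $F_H$ states that, for all values satisfying (4),
$$\Big(x_0=\omega_0\tau^\kappa\land\bigwedge_{j=1}^n x_0x_j=f_j\Big)\ \to\ |y-r|\le\tau^{2D-1}.\tag{5}$$
The premise forces $|x_j|\le1$ for $j\ge1$, and $x_1/x_2=r$.

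**Theorem 8. [One Unbounded Input]** *For some fixed $n$, it is undecidable whether a single-output specification with inputs in $\mathbb R\times[-1,1]^n$ has a division-free program. This holds even if the admissible outputs always form an interval and $x_1\div x_2$ is a program for the specification.*

## 7 Synthesis with Division

With division, outputs range over a field, which is in general not a finitely generated module over a bounded ring. We use a different argument, which also handles several outputs.

**Definition 2 (Convexity).** A formula $C[\bar y]$ over $K$ is *convex* if its solution set in $R_K$ is convex. Formulas without variables are convex. A specification is *piecewise convex* if it is given as $C_1\lor\dots\lor C_s$, where $C_j[\bar a,\bar y]$ is convex for every $j$ and every $\bar a\in\mathbb R^n$.

Convexity is a first-order property, so it transfers between real closed fields. Every single-output specification can effectively be put in piecewise convex form: the degrees in $F$ bound the number of connected components of its solution set, and membership in the $j$-th component is definable. Specifications that are linear in the outputs become piecewise convex in disjunctive normal form, once disequalities are split.

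For ordered fields $K\subseteq K'$, write $K\preceq_c K'$ if every convex formula over $K$ with a solution in $K'$ has a solution in $K$.

**Lemma 9. [Transfer of Convex Formulas]** *Let $K\subseteq K'$ be ordered fields with $K$ algebraically closed in $K'$. Then $K\preceq_cK'$ in each of the following cases.*

*(a) $K$ is archimedean.*

*(b) $K'$ has a convex valuation $w$ such that $wK$ is nonzero and archimedean, $wK'/wK$ is torsion-free, the least positive element of $wK$, if there is one, is also least positive in $wK'$, and $Kw\preceq_cK'w$.*

We use this lemma both to move counterexamples into test fields and to certify them there.

**Lemma 10. [Preserving Unsolvability]** *Let $K$ be a finitely generated ordered field, and let $C_1,\dots,C_s$ be convex formulas over $K$ with no solution in $K$. Then $K$ has a test ordering under which none of them has a solution in $K$.*

**Lemma 11. [Refuting Solvability]** *From a presented test field $K$ one can effectively enumerate a first-order theory $T_K$ with the following property. A convex formula $C$ over $K$ has no solution in $K$ iff $T_K\cup\{\exists\bar y.C\}$ is unsatisfiable.*

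The non-existence of a program is thus itself established by first-order refutations.

**Theorem 12. [Synthesis with Division]** *There is an algorithm that, given a piecewise convex specification, returns a program for it or reports that none exists. In particular, this holds for all single-output specifications.*

**Corollary 13. [$\forall^*\exists$ Sentences]** *Consider sentences $\forall x_1\dots x_n.\exists y.F$ with $F$ quantifier-free. Truth in all ordered fields is decidable. Truth in all ordered integral domains containing $\mathbb Q$ is undecidable.*

*Remark 1.* For unrestricted tuples of outputs the problem is undecidable, already with one bounded input. Denef [5] proved it undecidable whether an equation $H(t,\bar y)=0$ with integer coefficients has a solution in $\mathbb Q(t)$. Consider
$$0<x\le1\ \to\ \big(|y_0^2-2|<x\ \lor\ H(x,\bar y)=0\big).$$
A solution in $\mathbb Q(t)$ serves on some interval $(0,\varepsilon)$, and a rational $y_0$ serves for $x\ge\varepsilon$. Conversely, the first disjunct has no solution in $\mathbb Q(t)$ for infinitesimal $x=t$, so a program yields a solution of $H=0$ by Lemma 1. Splitting each output into a numerator and a nonzero denominator gives the same result without division.

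## 8 Related Work

Our notion of program comes from [14]. The calculus of [11] is complete under the assumption that a program exists, and [13] treats uncomputable symbols in linear arithmetic with uninterpreted functions. Decidability of syntax-guided synthesis is studied in [3], and unrealizability for linear integer arithmetic over finitely many examples in [15].

The closest work on nonlinear real arithmetic is by Akshay et al. [2]. They show that loop-free programs do not suffice in general for rational inputs and outputs, and they synthesize programs with loops for one output. We decide, for real inputs and under the restrictions above, whether a given specification has a loop-free program. Template methods such as [4] search for polynomial Skolem functions of a chosen degree.

Tung [23] proved decidability results for $\forall\exists$ sentences over classes of unordered fields. Without inputs, Theorem 12 is the known decidability of the existence of rational points in convex semialgebraic sets, for which complexity bounds are available [22].

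Several of our techniques have precedents. Approximating arbitrary places of function fields by well-behaved ones is due to Kuhlmann and Prestel [16]. Farré [8] proved Ax–Kochen–Ershov theorems for ordered fields; we derive the case we need from (AKE). The last step of Lemma 9 is an elementary instance of the definability of types in [19]. Convex ideals also underlie Madden's approach to piecewise polynomial functions [18]. Encoding Diophantine equations in exponents, as in (2), is familiar from undecidability proofs for differential equations [1, 6].

## 9 Conclusions

For single-output specifications over the reals, the existence of a recursion-free program is decidable if division is computable or all inputs are bounded. It is undecidable if both assumptions are dropped. Our procedures rely on unbounded search and have not been implemented. Their complexity remains open, as does division-free synthesis with bounded inputs and several convex outputs.

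## A Proofs

### Lemma 1 [Programs and Ordered Fields]

Correctness of a program is a first-order sentence, so it holds in $R_K$ if it holds in $\mathbb R$. The value of the program at $\bar a$ lies in $\mathbb Q(\bar a)$, and in $\mathbb Q[\bar a]$ if the program is division-free.

Conversely, let $\bar\sigma$ be fresh constants, and let $\bar r$ range over tuples of terms in the allowed operations. By assumption, the formulas $\neg F[\bar\sigma,\bar r[\bar\sigma]]$ are jointly inconsistent with the axioms of ordered fields. By compactness, some finite disjunction $\bigvee_iF[\bar x,\bar r_i[\bar x]]$ holds in all ordered fields. The program that returns the first $\bar r_i$ satisfying $F$ is correct. ∎

### Lemma 2 [Lifting Test Orderings]

(a) Put $O_i=O/(z_{i+1},\dots,z_e)$, so that $O_0=k$ and $O_e=O$. Each $O_i$ is a regular local domain. For $i\ge1$, the element $z_i$ is prime in $O_i$, with quotient $O_{i-1}$.

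Write $O_i$ as a localization of a finitely generated domain $B\ni z_i$. The prime ideal $z_iO_i\cap B$ is finitely generated, so it equals $z_iB$ after we invert one element. Definition 1 now makes $\operatorname{Frac}O_1,\dots,\operatorname{Frac}O_e$ test fields in turn.

Let $v$ be the composite of these $e$ discrete valuations. It is convex and has ordered residue field $k$. Its value group is $\mathbb Z^e$ with basis $v(z_i)$, ordered lexicographically with the coordinate of $z_1$ least significant. Units of $O$ have value $0$. A nonzero non-unit is nonzero in some $O_i$ and zero in $O_{i-1}$, so its value is positive.

(b) Choose a regular finitely generated ring $B$ with fraction field $K$ in which the nonzero elements of $E$ are units. The ordering of $K$ gives a homomorphism $B\to\mathbb R$ with the required signs on $E$. By Tarski's transfer principle, there is also such a homomorphism into the real algebraic numbers. Its image is an ordered number field. Localize $B$ at its kernel and apply (a). ∎

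### Lemma 3 [Intervals Missing a Bounded Ring]

We have $I\cap A\subseteq Y_I$. If $y_0\in Y_I$, then $Y_I=y_0+A_I$.

Suppose $y_0\notin I$ and no $\rho/m_j$ is finite. If $s=0$, then $Y_I=\{y_0\}$. Otherwise $\rho>0$, and every element of $A_I$ has absolute value below $\rho$, because the elements of $A$ are finite. In both cases $I\cap A=\emptyset$.

If $y_0\in I$, then $I$ meets $A$. Suppose finally that $y_0\notin I$ and some $\rho/m_j$ is finite. Since $m_j\in A_I$, it has a rational multiple $m>0$ smaller than the length of $I$. As $\rho/m$ is finite, the progression $y_0+\mathbb Zm\subseteq A$ enters $I$. ∎

### Lemma 4 [Preserving Finite Parts]

Let $A=\mathbb Q[\bar a]$, and add all $1\pm a_i$ to $E$. We use induction on the transcendence degree of $K$.

If $K$ is archimedean, then $\operatorname{fin}(N_j)=N_j$. For each generator $x$ of each $N_j$, choose an integer $c>|x|$ and add $c\pm x$ to $E$. Lemma 2(b) gives the required ordering.

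Otherwise let $w$ be the valuation of (V1). Then $A\subseteq O_w$. Let $N$ be one of the modules, and put $N_{\ge\gamma}=\{x\in N:w(x)\ge\gamma\}$.

*Only finitely many negative values occur in $N$.* The prime ideal $\mathfrak p=\{b\in A:w(b)>0\}$ is finitely generated and $wK$ is archimedean. Hence $\mathfrak p^cN\subseteq N_{\ge0}$ for some $c$, and $(N/N_{\ge0})_{\mathfrak p}$ has finite length. Elements of $A\setminus\mathfrak p$ have value $0$. So distinct negative values $\gamma$ occurring in $N$ give distinct submodules $(N_{\ge\gamma}/N_{\ge0})_{\mathfrak p}$, which proves the claim.

For each such $\gamma$ choose $c_\gamma\in N$ of value $\gamma$. For each of the modules, add the following elements of $O_w$ to $E$:

- the $a_i$ and generators of $N_{\ge0}$;
- the elements $1/c_\gamma$ and generators of the modules $c_\gamma^{-1}N_{\ge\gamma}$.

By (U) we obtain a ring $O$, with residue field $k$, that contains $A$, $N_{\ge0}$ and every $c_\gamma^{-1}N_{\ge\gamma}$.

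The image $\bar A$ of $A$ in $k$ is a bounded ring, and the image $\bar N$ of $N_{\ge0}$ is a finitely generated $\bar A$-module. By induction, $k$ has a test ordering that preserves all the modules $\operatorname{fin}(\bar N)$, as well as the sign of the residue of $u$ for each $b=uz^\alpha\in E$. Lift it by Lemma 2(a), with valuation $v$. The lift preserves signs on $E$.

Let $x\in N$. If $w(x)=\gamma<0$, then $x/c_\gamma$ is a unit of $O$ and $1/c_\gamma$ lies in the maximal ideal. Thus $v(x)<0$, and $x$ is finite in neither ordering. If $w(x)\ge0$, then $x\in O$. In each of the two orderings, $x$ is then finite iff its residue in $\bar N$ is finite. Hence $\operatorname{fin}(N)$ is unchanged. ∎

### Lemma 5 [Computing Finite Parts]

Let $\bar b$ and $x_1,\dots,x_r$ lie in a presented finitely generated field $\Omega$. Elimination computes the kernel of the homomorphism
$$\mathbb Q[\bar X,Y_1,\dots,Y_r]\to\Omega[T],\qquad \bar X\mapsto\bar b,\quad Y_j\mapsto x_jT .$$
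This kernel is homogeneous in the $Y_j$. Its component of degree one is the module of $\mathbb Q[\bar X]$-linear relations among the $x_j$. So we can compute a presentation of every finitely generated $\mathbb Q[\bar b]$-submodule of $\Omega$. Kernels, preimages, intersections and membership with witnesses are then Gröbner basis computations [10].

We compute $\operatorname{fin}(N)$ by recursion on the height. In height $0$ it is $N$. Otherwise let $v$ be the top valuation, with uniformizer $t$ and residue field $k$. We have $A\subseteq O_v$.

While the least value $\gamma$ of a generator of $N$ is negative, replace $N$ by the kernel of the $A$-linear map $N\to k$ that sends $x$ to the residue of $t^{-\gamma}x$. This removes only elements of negative value, which are not finite. It also increases the integer $\gamma$, so the loop ends with $N\subseteq O_v$. Then $\operatorname{fin}(N)$ is the preimage of $\operatorname{fin}(\bar N)$, where $\bar N$ is the image of $N$ in $k$. ∎

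### Theorem 6 [Division-Free Synthesis with Bounded Inputs]

A certificate consists of a presented test field $K$, an input $\bar a\in K^n$ with all $|a_i|\le1$, and a finite list of points of $K$ and nonempty open intervals with endpoints in $K\cup\{\pm\infty\}$. It must satisfy two conditions:

1. the listed sets have as their union the solution set of $F[\bar a,y]$ in $R_K$;
2. none of them meets $A=\mathbb Q[\bar a]$.

Condition 1 is decidable by quantifier elimination. Condition 2 is decidable by (1) and Lemmas 3 and 5. By Lemma 1, a certificate excludes a division-free program.

Suppose there is no such program. Lemma 1 gives an input $\bar a$ in some ordered field with no admissible output in $A=\mathbb Q[\bar a]$. Since $F$ has bounded inputs, all $|a_i|\le1$. Decompose the solution set in the real closure into points and open intervals. Let $K$ be generated by $\bar a$, the points and the endpoints other than $\pm\infty$. Conditions 1 and 2 hold, but the ordering of $K$ may not be a test ordering.

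For each listed interval $I=(f,g)$ with $Y_I\neq\emptyset$, fix $y_0,\rho,m_j$ as in Lemma 3. Apply Lemma 4 to the modules $N_I$ and $A\cdot(\rho/m_j)$. Let $E$ contain $g-f$, $y_0-f$ and $y_0-g$ whenever these are defined, and the values of the polynomials in a quantifier-free form of condition 1.

The resulting test ordering preserves condition 1. By (1) it preserves $A_I$ and $Y_I$. It also preserves $\rho$, the fact that $y_0\notin I$, and the fact that no $\rho/m_j$ is finite. So by Lemma 3 the intervals still miss $A$, and the listed points miss $A$ in every ordering. A certificate therefore exists, and Algorithm 1 terminates. ∎

### Lemma 7 [Cancellation]

Let $A_0$ be generated by the first three families in (3). Let $J$ be the ideal of $\mathbb Q[\bar u,\bar\xi]$ generated by the $\xi_i^{d+1}$.

Since $(u_i-\eta_i)^{d+1}=(-u_i\xi_i)^{d+1}$, both $u_i$ and $\xi_i$ are roots of monic polynomials of degree $d+1$ over $A_0$. Hence the monomials $u^\beta\xi^\gamma$ with $\beta,\gamma\le\delta$ span $\mathbb Q[\bar u,\bar\xi]$ over $A_0$. It follows that $sJ\subseteq A_H$.

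Suppose $H(a)=0$. As $\eta^a-1\in\sum_i(\eta_i-1)A_0$, the algebra $A_H$ contains
$$\eta^a(s\mu+r)-r(\eta^a-1)=r+s\mu\eta^a .$$
Let $h\in A_H$ be obtained by deleting the monomials that lie in $sJ$. Every monomial of $h-r$ is free of $r$ and has $\xi$-exponent at most $\delta$. The exponent $\delta$ does not occur, by (2). So all weights are less than $D$.

Conversely, let $h$ be as in the statement. The generators (3) are homogeneous in $(s,r)$, so we may replace $h$ by its component of degree one. Then
$$h=q\,(s\mu+r)+r\sum_iq_i(\eta_i-1)+sj,\qquad q,q_i\in A_0,\quad j\in J .$$
Modulo $J$, the element $q$ is a finite sum $\sum_ap_a\eta^a$ with $p_a\in\mathbb Q$.

Monomials containing $r$ have weight at least $D$. Hence $q+\sum_iq_i(\eta_i-1)=1$. Setting all $u_i=1$ and $\xi_i=0$ gives $\sum_ap_a=1$, so some $p_a\ne0$.

The coefficient of $s\xi^\delta$ in $h$ must vanish, since its monomials have weight $D$. By (2) this coefficient is $\sum_ap_aH(a)u^a$. So $H(a)=0$ whenever $p_a\ne0$. ∎

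### Theorem 8 [One Unbounded Input]

Solvability of $H=0$ in $\mathbb N^l$ is undecidable for suitable fixed $l$ and $d$, by specializing the parameter in a Diophantine definition of an undecidable set [20]. This fixes $n$. Under the premise of (5), the inputs determine $r=x_1/x_2$ and hence $\tau$, so $F_H$ has the additional properties claimed. It remains to show that $F_H$ has a division-free program iff the element $h$ of Lemma 7 exists.

Let $h=p(f_1,\dots,f_n)$ be such an element. Under (4) we have $|h-r|\le c\,\tau^{2D-2}$ for some positive integer $c$. So $p(x_0x_1,\dots,x_0x_n)$ is admissible when $\tau\ge c$, which the program tests by $x_1\ge c^{2D}x_2$. Otherwise $r<c^{2D}$, and the program finds $\lfloor r\rfloor$ by comparing $x_1$ with finitely many multiples of $x_2$. This output is admissible as well.

Conversely, a division-free program always returns the value of one of finitely many polynomials in its inputs. Substituting $x_j=f_j/x_0$ turns each of them into a finite sum $\sum_{i\in\mathbb Z}h_ix_0^i$ with $h_i\in A_H$. Its error $\sum_ih_ix_0^i-r$ is a Laurent polynomial in $\tau$, with coefficients in $\mathbb Q[s,\bar u,\omega_0^{\pm1},\omega_1,\dots,\omega_l]$.

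Suppose all these errors have degree at least $2D$ in $\tau$. Choose the other constants in $[1,2]$ so that no leading coefficient vanishes. For large $\tau$ every possible output then violates (5), a contradiction.

So some error has degree less than $2D$. The same holds for its coefficient of $\omega_0^0$, which is $h_0-r$. The substitution $\xi_i=\omega_i\tau^2$, $r=\tau^{2D}$ is injective on monomials, and the resulting degree in $\tau$ is twice the weight. Thus $h_0$ is as in Lemma 7. ∎

### Lemma 9 [Transfer of Convex Formulas]

We first record a standard fact about ordered abelian groups.

**Claim.** *Let $\Gamma\subseteq\Delta$ with $\Gamma$ nonzero and archimedean and $\Delta/\Gamma$ torsion-free. Suppose that the least positive element of $\Gamma$, if there is one, is least positive in $\Delta$. Then $\Gamma$ is existentially closed in $\Delta$.*

Any finitely many witnesses lie in a subgroup $\Gamma\oplus\mathbb Z\gamma_1\oplus\dots\oplus\mathbb Z\gamma_r$. Sending the $\gamma_i$ to elements of $\Gamma$ defines a retraction, which preserves equations. It must also preserve finitely many inequalities $\ell(\bar\gamma)+c>0$, where $\ell$ is a nonzero integer linear form and $c\in\Gamma$.

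If $\Gamma$ is dense in $\mathbb R$, these inequalities have a real solution by Fourier–Motzkin elimination, and hence a solution in $\Gamma$. If $\Gamma=\mathbb Z$, then $\mathbb Z$ is convex in $\Delta$ and $\ell(\bar\gamma)\notin\mathbb Z$, so $\ell(\bar\gamma)>0$. This homogeneous system has a rational solution, and a suitable large multiple of it is an integer solution of the original system. The claim follows.

Now let $\bar y\in K'^m$ satisfy a convex formula $C$ over $K$. Pulling $C$ back along an affine map over $K$, we may assume that $1,y_1,\dots,y_m$ are linearly independent over $K$. The case $m=0$ is trivial.

Since $K$ is algebraically closed in $K'$ and has characteristic zero, the extension is regular. So $1,y_1,\dots,y_m$ stay independent over $R_K$. Moreover, the Zariski closure $V$ of $\bar y$ over $K$ is geometrically integral and lies in no affine hyperplane over any extension of $K$. Let $C^\circ$ be a formula over $K$ defining the interior of $C$. It is convex.

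**(a)** If $C$ had empty interior in $R_K^m$, it would lie in a hyperplane over $R_K$. By transfer to $R_{K'}$, so would $\bar y$, which is impossible. So the interior is nonempty, and $K$ is dense in $R_K$.

**(b)** Let $L\subseteq L'$ be the henselizations of $K\subseteq K'$, and put $\Gamma=wK$ and $\Gamma'=wK'$. By (V3), choose subfields $k\subseteq L$ and $k'\subseteq L'$, with $k\subseteq k'$, that map isomorphically onto the residue fields. These isomorphisms preserve order, so $k\preceq_ck'$. By (V2), it suffices to solve $C^\circ$ in $L$.

*Step 1: $C^\circ$ has a solution in $L'$.* Each polynomial in $C$ either vanishes on $V$ or is nonzero at $\bar y$. So all points of $V(L')$ close to $\bar y$ satisfy $C$.

The point $\bar y$ is generic on $V$, hence smooth. By the implicit function theorem, the nearby points project onto a set with nonempty interior in $L'^{\dim V}$. They are therefore Zariski dense in $V_{L'}$ and include $m+1$ affinely independent points. The barycentre $\bar y^*$ of these satisfies $C^\circ$.

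*Step 2: $C^\circ$ has a solution in the ring $L[k']$.* Write a nonzero element of this ring as $\sum_jb_jz_j$, with $b_j\in L$ and the $z_j\in k'$ linearly independent over $k$. Dividing by a $b_j$ of least value and taking residues shows that its value is $\min_jw(b_j)$. The element thus has the form $bz(1-\varepsilon)$, with $b\in L$, $z\in k'$, $\varepsilon\in L[k']$ and $w(\varepsilon)>0$.

Let $M\subseteq L'$ be the henselization of the fraction field of $L[k']$. Its value group is $\Gamma$ and its residue field is $k'$. Since $\Gamma$ is archimedean, the geometric series and (V2) show that $L[k']$ is dense in $M$. So it suffices to solve $C^\circ$ in $M$.

Let $P_j$ be the polynomials in $C^\circ$ that are nonzero at $\bar y^*$. Consider the span of the values $w(P_j(\bar y^*))$ in the $\mathbb F_2$-vector space $\Gamma'/(\Gamma+2\Gamma')$. Choose positive $s_1,\dots,s_l\in L'$ whose values are a basis of this span. The fields $M$ and $L'$ have the same residue field, and units of $L'$ with residue $1$ are squares. Hence
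$$P_j(\bar y^*)=c_j\,s^{\epsilon_j}q_j^2,\qquad c_j\in M,\quad\epsilon_j\in\{0,1\}^l,\quad q_j\in L',$$
and $c_j$ has the sign of $P_j(\bar y^*)$.

Put $L''=L'(\sqrt{s_1},\dots,\sqrt{s_l})$. Its degree over $L'$ is at most $2^l$ and its ramification index is at least $2^l$. So its residue field is $k'$ and its value group is $\Gamma''=\Gamma'+\sum_i\mathbb Z\,w(s_i)/2$.

We check the hypotheses of the claim for $\Gamma\subseteq\Gamma''$. Suppose $\gamma\in\Gamma''$ has a nonzero multiple in $\Gamma$. Then $2\gamma\in\Gamma'$, so $2\gamma\in\Gamma$. The independence of the $w(s_i)$ gives $\gamma\in\Gamma'$, and hence $\gamma\in\Gamma$. If $\Gamma=\mathbb Z$ and $0<\gamma<1$, then $2\gamma\in\Gamma'$ must equal $1$, which we have just excluded.

By the claim and (AKE), $M$ is existentially closed in $L''$. Consider the conditions $P_j(\bar Y)=c_jZ_j^2$ and $Z_j\ne0$, together with $P(\bar Y)=0$ for the remaining polynomials $P$ in $C^\circ$. They have a solution in $L''$, so they have one in $M$. At this solution all polynomials in $C^\circ$ have the same signs as at $\bar y^*$, so it satisfies $C^\circ$.

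*Step 3: $C^\circ$ has a solution in $L$.* By Step 2, there are $\bar b_j\in L^m$ such that the convex formula $\psi[\bar Z]=C^\circ[\sum_jZ_j\bar b_j]$ has a solution in $k'$.

Since $k$ represents the residue field of $L$, every finite-dimensional $k$-subspace of $L$ has a basis of positive elements with distinct values. Each polynomial in $\psi$ can therefore be written as
$$\sum_ie_iQ_i(\bar Z),\qquad Q_i\in k[\bar Z],\quad 0<e_i\in L,\quad w(e_1)<w(e_2)<\cdots .$$
The valuation is trivial on $k'$, and its convex extension to $R_K$ is trivial on $R_k\subseteq R_K$. At a point with coordinates in $k'$, or in $R_k$, the sign of this polynomial is thus the sign of the first nonzero $Q_i$.

So a single formula $G$ over $k$ is equivalent to $\psi$ both on $k'$ and on $R_k$. It is convex and has a solution in $k'$. As $k\preceq_ck'$, it has a solution in $k$. This gives a solution of $C^\circ$ in $L$. ∎

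### Lemma 10 [Preserving Unsolvability]

We use induction on the transcendence degree of $K$. The statement also lets us preserve finitely many signs, because a false formula without variables is convex and has no solution.

We construct test orderings $<_i$ of $K$, indexed by a directed set. Let $K'$ be the ultraproduct of the fields $(K,<_i)$ over an ultrafilter containing all final segments. As a field, $K'$ is an ultrapower of $K$, so $K$ is algebraically closed in $K'$.

We will show that $K'$ extends the given ordering of $K$ and that $K\preceq_cK'$. Then no $C_j$ has a solution in $K'$. By Łoś's theorem, some $<_i$ is as required.

If $K$ is archimedean, the indices are the finite sets $E\subseteq K$, and the orderings come from Lemma 2(b). Lemma 9(a) applies.

Otherwise let $w$ be the valuation of (V1). An index is a pair $i=(E,\mathcal G)$, where $E\subseteq K$ is finite and $\mathcal G$ is a finite set of convex formulas over $Kw$ with no solution in $Kw$. Indices are ordered by inclusion. For a given index, proceed as follows.

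1. Add to $E$ lifts of the coefficients in $\mathcal G$. If $wK$ has a least positive element, add an element $\pi$ of that value, the same for all indices.
2. Apply (U) to obtain $O_i$, with residue field $k_i\subseteq Kw$. The coefficients in $\mathcal G$ lie in $k_i$. By minimality of its value, $\pi$ is a unit times a single parameter, which we number as $z_1$.
3. By induction, choose a test ordering of $k_i$ under which no formula of $\mathcal G$ has a solution, and which preserves the sign of the residue of $u$ for each $b=uz^\alpha\in E$.
4. Let $<_i$ and $v_i$ be its lift from Lemma 2(a).

For nonzero $b=uz^\alpha\in E$ we then have:

- $b$ has the same sign under $<$ and $<_i$;
- $w(b)$ and $v_i(b)$ have the same sign, and if they are zero, the two residues of $b$ are the same element of $k_i$;
- if $v_i(b)$ is divisible by an integer $c$ in $v_iK$, then $c$ divides $\alpha$, so $w(b)$ is divisible by $c$ in $wK$.

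Every $b\in K$ lies in $E$ for almost all indices. So $K'$, with the ultraproduct $w'$ of the $v_i$, extends $(K,<,w)$, and $w'K'/wK$ is torsion-free. If $\pi$ exists, its value is least positive for each $v_i$, and hence for $w'$.

The residue field $K'w'$ is the ultraproduct of the test fields $k_i$. A convex formula over $Kw$ with no solution in $Kw$ belongs to $\mathcal G$ for almost all indices, so it has no solution in $K'w'$. Thus $Kw\preceq_cK'w'$, and Lemma 9(b) applies. ∎

### Lemma 11 [Refuting Solvability]

We use recursion on the height. The language has a constant for each element of $K$. The theory $T_K$ contains:

1. the axioms of ordered fields and the quantifier-free sentences true in $K$;
2. the sentence $\forall z.\,p(z)\ne0$ for each $p\in K[Z]$ with no root in $K$.

In positive height, let $v$ be the top valuation, with uniformizer $t$ and residue field $k$. We add a unary predicate $O$ and axioms stating that:

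3. $O$ is a convex valuation ring, and for each $b\in K$ it contains $b$ iff $v(b)\ge0$;
4. $t$ generates the maximal ideal of $O$;
5. $G$ has no solution in the ordered residue field of $O$, for each convex formula $G$ over $k$ with no solution in $k$.

The axioms in item 5 are first-order once the coefficients of $G$ are lifted to $K$. They can be enumerated, because convexity is decidable and unsolvability in $k$ is semidecidable by the induction hypothesis. The other axioms can be enumerated by Section 4.

The field $K$ is a model of $T_K$. So if $C$ has a solution in $K$, then $T_K\cup\{\exists\bar y.C\}$ is satisfiable.

Conversely, let $K'$ be any model of $T_K$. It is an ordered extension in which $K$ is algebraically closed. In height $0$, Lemma 9(a) gives $K\preceq_cK'$. In positive height, item 4 makes $vK=\mathbb Z$ a convex subgroup of the value group of $K'$, so the quotient is torsion-free. Together with item 5, Lemma 9(b) gives $K\preceq_cK'$. A solution of $C$ in $K'$ thus yields one in $K$. ∎

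### Theorem 12 [Synthesis with Division]

Let $F=C_1\lor\dots\lor C_s$. By transfer, each $C_j[\bar a,\bar y]$ is convex for every input $\bar a$ in every ordered field.

A certificate consists of a presented test field $K$, an input $\bar a\in K^n$, and a refutation of $T_K\cup\{\exists\bar y.C_j[\bar a,\bar y]\}$ for each $j$. By Lemma 11, certificates can be enumerated. By Lemmas 11 and 1, a certificate excludes a program.

Suppose there is no program. By Lemma 1, there is an ordered field $K=\mathbb Q(\bar a)$ in which no $C_j[\bar a,\bar y]$ has a solution. Lemma 10 gives a test ordering of $K$ with the same property, and Lemma 11 supplies the refutations. So Algorithm 1 terminates with the correct answer. ∎

### Corollary 13 [$\forall^*\exists$ Sentences]

Each $\mathbb Q(\bar a)$ is itself an ordered field. So by Lemma 1, the sentence holds in all ordered fields iff $F$ has a program. Likewise, it holds in all ordered domains containing $\mathbb Q$ iff $F$ has a division-free program. Theorems 12 and 8 now give the two statements. ∎
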